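# Optimal Consumption and Investment with Welfare Constraints for Every Risk-Averse Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

A welfare constraint keeps an agent's continuation utility above a floor. We ask what happens when a floor must hold whichever increasing concave utility is used to measure welfare, each floor being the welfare of one benchmark lottery. We solve this problem for an infinitely lived agent who commits to a plan in a Black–Scholes market, with one discount rate throughout. Her own utility is any smooth, strictly concave function satisfying the usual conditions for the Merton problem. The benchmark is any law of finite price, without an atom at zero if her marginal utility is bounded. The minimum wealth, including human capital, is a proportional hazard premium of the benchmark, and exactly one plan attains it. At higher wealth, the shadow price is an increasing measure-valued process. We prove that it is a deterministic function of the running maximum of the state price, give a formula for it, and obtain the optimal consumption and portfolio. A one-parameter family of benchmarks reproduces the known single-floor solution. For every other benchmark, floors bind at a whole interval of wealth levels above the minimum while the agent still holds the risky asset.

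**Keywords:** consumption and investment, welfare constraints, stochastic dominance, general utility, singular control, Wiener–Hopf factorization

## 1 Introduction

This paper concerns an investor whose future welfare must remain acceptable to people who do not share her attitude to risk. Jeon and Kwak (2022) solve the consumption and investment problem in which continuation utility must stay above a constant. They allow a general utility function, but the function that measures the floor is the one being maximized. A trustee or regulator who sets a floor seldom knows that function. We therefore fix a benchmark distribution $F$ of consumption and require that, at every date and in every state, *every* risk-averse evaluator weakly prefer the rest of the plan to a perpetual stream with law $F$. How much wealth does this take, and how should the agent spend and invest it?

We answer both questions in a market with constant coefficients, under Assumptions 1 and 2 below. Let $n_2<0$ be the negative characteristic root of the Merton problem, $r$ the interest rate and $\epsilon$ the wage. The constraints can be met exactly when initial wealth is at least

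$$\bar x=\frac1r\int_0^\infty(1-F(k))^{1-1/n_2}\,dk-\frac{\epsilon}{r}.$$

At $\bar x$ there is one feasible plan. It consumes a quantile of $F$ selected by the distance of the state price from its running maximum (Theorem 1). For larger wealth we obtain the unique optimal plan and its portfolio, up to a one-dimensional minimization, quadratures and one scalar equation (Theorem 3).

With a single floor, the dual control is a scalar increasing process. Here the constraints are indexed by time, state and utility function, so the dual control is an increasing process of measures. We freeze the running maximum of the state price at a level $m$ and solve a one-period problem. The main technical step is to show that the multiplier of this problem increases with $m$ *as a measure* (Proposition 1). The frozen multipliers then fit together into the dynamic one. This monotonicity can fail with just two floors (Remark 2).

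In the single-floor model, the constraint binds only at minimum wealth, where the agent leaves the stock market. Proposition 3 shows that this pattern belongs to a one-parameter family of benchmarks. It also gives an exact Lipschitz criterion for whether wealth can fall to $\bar x$.

The closest work is Jeon and Kwak (2022) and its extension by Ha, Jeon and Kim (2026) to a time-dependent floor, with a finite horizon and power utility. Both impose one floor, measured in the agent's own utility, and use the cumulative multipliers of He and Pagès (1993).

Dentcheva and Ruszczyński (2003) showed that multipliers of dominance constraints are utility functions. Their 2008 paper and Haskell and Jain (2013) treat dynamic models in which dominance is assessed from the initial date, rather than conditionally at each date. Wang and Xia (2021) solve the one-period complete-market problem under first- and second-order dominance. Our Lemma 2 is a version of their Theorem 5.10, which we reprove by the level-set method of isotonic regression (Barlow et al., 1972).

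Theorem 1 is a dynamic counterpart of the distributional price of Dybvig (1988). Elizalde and Sturm (2024) give a different intertemporal version, with prescribed marginals and copula. The integral in $\bar x$ is the proportional hazard transform of Wang (1995), here with exponent above one. The use of the Wiener–Hopf factorization in monotone control follows Bank and Riedel (2001) and Riedel and Su (2011). To our knowledge, the problem with dominance at all dates has not been solved before.

Section 2 states the model, and Section 3 finds the minimum wealth and the dual problem. Section 4 solves the dual problem. Section 5 gives the optimal strategies, Section 6 draws implications, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

**Financial Market:** The interest rate is $r>0$. The stock satisfies $dS_t/S_t=\mu\,dt+\sigma\,dB_t$ with constants $\mu>r$ and $\sigma>0$, and the filtration is the augmented filtration of the Brownian motion $B$. Put $\theta=(\mu-r)/\sigma$ and $\mathcal H_t=e^{-(r+\theta^2/2)t-\theta B_t}$. The discount rate is $\beta>0$. Let $n_1>1$ and $n_2<0$ be the roots of

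$$\tfrac{\theta^2}{2}n^2+\big(\beta-r-\tfrac{\theta^2}{2}\big)n-\beta=0,$$

and write

$$a=-n_2,\qquad \rho(p)=(1-p)^{1/a}\quad(0\le p\le1).$$

Integrals without limits in the variable $p$ are over $(0,1)$.

**The Budget Constraint:** With wage $\epsilon\ge0$, consumption $c$ and amount $\pi$ in the stock, wealth satisfies

$$dX_t=[rX_t+(\mu-r)\pi_t-c_t+\epsilon]\,dt+\sigma\pi_t\,dB_t,\qquad X_0=x,\qquad X_t\ge-\epsilon/r.$$

A *plan* is a progressively measurable process $c\ge0$ with $\operatorname{cost}(c):=\mathbb E\int_0^\infty\mathcal H_tc_t\,dt<\infty$. Plans are identified up to $dt\otimes d\mathbb P$-null sets. A plan can be financed from $x$ if and only if $\operatorname{cost}(c)\le x+\epsilon/r$. In the case of equality, its wealth is

$$X_t=\mathcal H_t^{-1}\,\mathbb E_t\int_t^\infty\mathcal H_sc_s\,ds-\frac\epsilon r \tag{1}$$

(Karatzas and Shreve, 1998, Section 3.9).

**Welfare Constraints:** Let $F$ be a distribution function on $[0,\infty)$, with quantile function $Q(p)=\inf\{k:F(k)>p\}$. Let $\mathcal V$ be the set of continuous, nondecreasing, concave functions $v:[0,\infty)\to\mathbb R$. A plan is *acceptable* if

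$$\mathcal W^v_t:=\mathbb E_t\int_t^\infty e^{-\beta(s-t)}v(c_s)\,ds\ \ge\ \frac1\beta\int v\,dF\quad\text{a.s., for all }t\ge0,\ v\in\mathcal V. \tag{2}$$

Thus the conditional discounted law of future consumption must always dominate $F$ in the second order. Define

$$\Pi(F)=\frac1r\int_0^\infty(1-F(k))^{1+1/a}\,dk=\frac{1+1/a}{r}\int\rho\,Q\,dp. \tag{3}$$

**Utility Functions:** The agent's own utility is $u$, with $u(0):=u(0+)\ge-\infty$. Let $I$ be the inverse of $u'$, with $I=0$ on $[u'(0+),\infty)$.

**Assumption 1.** *The function $u:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and $C^1$. Moreover, $u'(\infty)=0$ and $\int_0^1s^aI(s)\,ds<\infty$.*

**Assumption 2.** *$F(0)<1$ and $\Pi(F)<\infty$. If $u'(0+)<\infty$, then $F(0)=0$.*

Both assumptions hold throughout. The integral condition in Assumption 1 is Assumption 2 of Jeon and Kwak (2022). The proof of Theorem 1 shows that no acceptable plan exists when $\Pi(F)=\infty$.

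**Problem 1 (Primal Problem).** *Find*

$$V(x)=\sup\Big\{\mathbb E\int_0^\infty e^{-\beta t}u(c_t)\,dt:\ c\text{ acceptable},\ \operatorname{cost}(c)\le x+\epsilon/r\Big\}.$$

**Remark 1.** The plan is chosen at time zero. Each constraint restricts all later consumption, and the agent is committed to honoring it.

## 3 Minimum Wealth and a Dual Optimization Problem

For $y>0$, define

$$Y_t=ye^{\beta t}\mathcal H_t,\qquad M_t=\max_{s\le t}Y_s,\qquad R_t=1-(Y_t/M_t)^a.$$

Then $Y_t=M_t\,\rho(R_t)$. The *rank* $R_t\in[0,1)$ does not depend on $y$, and it is zero when consumption is more expensive than ever before. Let $T$ be an exponential time of rate $\beta$, independent of $B$. Expected utility is then $\mathbb E u(c_T)/\beta$, and $\operatorname{cost}(c)=\mathbb E[Y_Tc_T]/(\beta y)$.

**Lemma 1.**

*(a) $M_T$ and $R_T$ are independent, $R_T$ is uniform on $(0,1)$, and $\mathbb P(M_T>m)=(y/m)^{n_1}$ for $m\ge y$. Moreover, $\mathbb EM_T=\beta y(1+1/a)/r$.*

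*(b) Suppose that $\mathbb E\,v(c_T)^+<\infty$ and $\mathcal W_t^v\ge P$ for all $t$, where $v$ is Borel and $P\in\mathbb R$. Then*

$$\mathbb E\big[(v(c_T)-\beta P)\mathbf 1_{\{M_T\ge m\}}\big]\ge0\quad\text{for all }m>0.$$

*(c) Let $g_m(p)\ge0$ be Borel in $(m,p)$, and suppose that $g_m(1-(z/m)^a)$ is nondecreasing in $m\ge z$ for each $z>0$. Let $v$ be nondecreasing, with $\sup_m\int v(g_m)^-dp<\infty$ and $\int v(g_m)\,dp\ge\beta P$ for all $m>0$. Then $c_t=g_{M_t}(R_t)$ satisfies $\mathcal W^v_t\ge P$ for all $t$.*

*Proof.* See Appendix A. □

**Theorem 1.**

*(a) The plan $c_t=Q(R_t)$ costs $\Pi(F)$ and satisfies (2), even for all nondecreasing $v:[0,\infty)\to\mathbb R$. Every other acceptable plan costs strictly more. Hence Problem 1 is feasible if and only if $x\ge\bar x:=\Pi(F)-\epsilon/r$.*

*(b) Let $\mathcal V'$ be any family of nondecreasing functions $v:[0,\infty)\to[-\infty,\infty)$, each satisfying $\int\sup_{k\ge0}(v(k)-\rho(p)k)^+dp<\infty$. Let $P_v\in\mathbb R$ be given floors. The infimum of the costs of plans with $\mathcal W_t^v\ge P_v$ for all $t\ge0$ and $v\in\mathcal V'$ is*

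$$\inf\Big\{\Pi(F'):\ \Pi(F')<\infty,\ \int v\,dF'\ge\beta P_v\text{ for all }v\in\mathcal V'\Big\}.$$

*Proof.* See Appendix B. □

For $x>\bar x$, we attach the multiplier $y$ to the budget constraint.

**Problem 2 (Dual Problem).** *For $y>0$, find*

$$J(y)=\sup_{c\text{ acceptable}}\mathbb E\int_0^\infty e^{-\beta t}\big(u(c_t)-Y_tc_t\big)\,dt+\frac{\epsilon y}{r}.$$

Formally, the multiplier of (2) at each date is an element of $\mathcal V$. Its accumulated value is a shadow utility, added to $u$, whose *increments* must all belong to $\mathcal V$. We construct this process next.

## 4 Solution Analysis

Lemma 1(a) suggests freezing $M_T=m$ and choosing consumption $g(p)$ as a function of the rank:

$$\text{maximize }\int\big(u(g)-m\rho g\big)\,dp\quad\text{subject to}\quad\int_0^pg\ge\int_0^pQ\quad(0<p<1). \tag{4}$$

We work with the optimality conditions of (4), for a slightly wider class of prices. A *price profile* is a right-continuous nonincreasing function $h$ on $[0,1)$ that lies between two positive multiples of $\rho$.

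A *multiplier for $h$* is a right-continuous nonincreasing function $\lambda$ on $[0,1)$, with $0\le\lambda<h$, that has the following properties:

- The function $g:=I(h-\lambda)$ is locally bounded on $[0,1)$.
- $G(p):=\int_0^p(g-Q)\ge0$ for all $p<1$.
- $G=0$ on the support of the measure $\Lambda$ on $(0,1)$ defined by $\Lambda((p,1))=\lambda(p)$.

Set $I=+\infty$ on $(-\infty,0]$.

**Lemma 2.** *Let $h$ be a price profile.*

*(a) There is exactly one multiplier for $h$. It is*

$$\lambda(p)=\sup\{\ell>0:p(\ell)>p\}\qquad(\sup\emptyset=0), \tag{5}$$

*where $p(\ell)$ is the smallest minimizer on $[0,1)$ of*

$$D_\ell(p)=\int_0^p\big[I(h(s)-\ell)-Q(s)\big]\,ds.$$

*(b) The function $g$ is nondecreasing, and positive on $(0,1)$. If $G(q)=0$, then*

$$g(p)\le Q(q)\le g(p')\quad\text{for }0\le p<q\le p'<1. \tag{6}$$

*(c) For every $\eta\in(0,1)$,*

$$\int hg\,dp\le\int hI(\eta h)\,dp+\frac1{1-\eta}\int hQ\,dp<\infty.$$

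*Proof.* See Appendix C. □

Write $\lambda_m,\Lambda_m,g_m,G_m$ for these objects when $h=m\rho$. Define

$$C(z,m)=g_m\big(1-(z/m)^a\big)\quad(0<z\le m),\qquad\kappa(m)=(1+1/a)\int\rho\,g_m\,dp.$$

The next result is what allows the frozen problems to be joined together.

**Proposition 1.**

*(a) If $m<m'$, then $G_{m'}\le G_m$, and $\Lambda_{m'}-\Lambda_m$ is a nonnegative measure of mass at most $m'-m$.*

*(b) $C(z,m)$ is nonincreasing in $z$ and nondecreasing in $m$.*

*(c) The function $\kappa$ is finite and nonincreasing, with $\kappa(0+)=\infty$ and $\kappa(\infty)=r\Pi(F)$. Moreover, $\kappa(m)=r\Pi(F)$ if and only if $g_m=Q$.*

*Proof.* See Appendix D. □

**Remark 2.** Part (a) has no analogue for general families of floors. Take $u=\log$, and replace the constraint in (4) by the two floors $\int g^{-1}dp\le1$ and $\int g^{-2}dp\le L$. Under the first floor alone, $f=1/g$ solves $f+\zeta f^2=m\rho$, where $\zeta\ge0$ is its multiplier.

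At $m=1+1/a$ we have $f=m\rho$ and $\int f^2dp=1+\frac1{a(a+2)}$. As $m\to\infty$, $f$ converges boundedly to $\sqrt\rho/\int\sqrt\rho\,dp$, so $\int f^2dp\to1+\frac1{4a(a+1)}$. For $L$ strictly between these values, the multiplier of the second floor is positive at $m=1+1/a$ and zero for all large $m$.

**Theorem 2.** *For every $y>0$, the process*

$$c_t^y=C(Y_t,M_t)=I\big(Y_t-\lambda_{M_t}(R_t)\big) \tag{7}$$

*is an acceptable plan and is the unique maximizer in Problem 2. The value is finite and equals*

$$J(y)=\frac{n_1y^{n_1}}{\beta}\int_y^\infty m^{-n_1-1}\int_0^1\big(u(g_m)-m\rho g_m\big)\,dp\,dm+\frac{\epsilon y}r. \tag{8}$$

*Proof.* See Appendix E. □

The proof identifies the shadow price process as $\Lambda_{M_t}$. Its mass at $q$ prices the floor for the utility $k\mapsto\min\{k,Q(q)\}$.

## 5 Duality Theorem and Optimal Strategies

For $s>0$ and $0<z\le m$, define

$$K(s,m)=(1+1/a)\int\rho(p)\,C\big(s\rho(p),\,m\vee s\big)\,dp,$$

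$$\mathcal X(z,m)=\frac{n_1-1}{r}\,z^{n_1-1}\int_z^\infty s^{-n_1}K(s,m)\,ds.$$

Note that $K(s,m)=\kappa(s)$ for $s\ge m$.

**Theorem 3.** *Let $x>\bar x$.*

*(a) There is a unique $y^*>0$ with $\mathcal X(y^*,y^*)=x+\epsilon/r$, and*

$$V(x)=\min_{y>0}\,[J(y)+xy]=J(y^*)+xy^*.$$

*(b) The unique optimal plan is $c^*=c^{y^*}$, given by (5) and (7).*

*(c) With $Y_0=y^*$, the optimal wealth and portfolio are*

$$X_t^*=\mathcal X(Y_t,M_t)-\frac\epsilon r,\qquad\pi_t^*=\frac\theta\sigma(n_1-1)\Big(\frac{K(Y_t,M_t)-\epsilon}{r}-X_t^*\Big). \tag{9}$$

*They satisfy $X_t^*\ge\bar x$ and $\pi^*_t\ge0$.*

*For $x=\bar x$, the only feasible plan is $Q(R_t)$. Formula (9) holds for it, with $g_m$ replaced by $Q$ and any $Y_0>0$.*

*Proof.* See Appendix F. □

If evaluators need not be risk averse, the minimum wealth is the same by Theorem 1(a), and the solution is simpler.

**Proposition 2.** *Suppose that (2) is required for all bounded nondecreasing $v$, and let $x>\bar x$. There is a $y>0$ for which $c_t=\max\{I(Y_t),Q(R_t)\}$ costs $x+\epsilon/r$, and this plan is optimal.*

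*Proof.* See Appendix G. □

## 6 Examples and Implications

Two thresholds describe the solution of Problem 1:

$$m_*=\sup\{m>0:\Lambda_m=0\},\qquad m^*=\inf\{m>0:g_m=Q\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Let $x>\bar x$ and $Y_0=y^*$, and let $\tau_m$ be the first time that $Y$ reaches a level $m\ge y^*$.

**Proposition 3.**

*(a) We have $m_*<\infty$ and $m_*\le m^*$. The threshold $m^*$ is the Lipschitz constant, possibly infinite, of the function on $[0,1)$ given by $f(0)=0$ and $f(\xi)=u'(Q(1-\xi^a))$ for $\xi>0$. Also, $y^*<m^*$.*

*(b) While $M_t<m^*$, we have $X_t^*>\bar x$ and $\pi_t^*>0$. If $m>m_*$ and $\tau_m<\infty$, then (2) holds with equality at $\tau_m$ for $v=\min\{\cdot,Q(q)\}$, for every $q$ in the nonempty support of $\Lambda_m$.*

*(c) If $m^*<\infty$, then $\mathbb P(\tau_{m^*}<\infty)=(y^*/m^*)^{(n_1+n_2)^+}$. At $\tau_{m^*}$, wealth equals $\bar x$ and the risky position is zero. From then on, $c_t^*=Q(R_t)$.*

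*(d) We have $m_*=m^*$ if and only if $Q=I(\bar\nu\rho)$ for some $\bar\nu>0$. In that case $m_*=\bar\nu$ and*

$$c_t^*=I\Big(\frac{Y_t}{\max\{1,M_t/\bar\nu\}}\Big). \tag{10}$$

*Proof.* See Appendix H. □

Outside the family in (d), each record level between $m_*\vee y^*$ and $m^*$ makes some floor bind, although wealth exceeds $\bar x$ and the agent holds stock. If $F$ has bounded support, then $f(0+)>0$. Hence $m^*=\infty$, and wealth never reaches $\bar x$. If $m^*<\infty$, sufficiently bad returns put the agent permanently on a plan that depends on neither her utility nor her initial wealth.

**A single floor.** Jeon and Kwak (2022) impose $\mathcal W_t^u\ge P$. Their free boundary $\bar\nu$ solves

$$\int_0^{\bar\nu}\xi^{a-1}\big(u(I(\xi))-\beta P\big)\,d\xi=0.$$

This says that $\int u\,dF=\beta P$ for the benchmark $Q=I(\bar\nu\rho)$. That benchmark satisfies Assumption 2 when $\bar\nu\le u'(0+)$, and (10) is then their optimal plan. Since $c_t^*\ge Q(R_t)$, their plan also meets the corresponding floor for every nondecreasing utility.

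**Power utility and a Pareto benchmark.** Let $u'(c)=c^{-\gamma}$ with $\gamma(a+1)>1$. Let $Q(p)=k_0(1-p)^{-1/\alpha}$ with $\alpha(a+1)>a$. Then

$$\bar x=\frac{k_0}{r}\,\frac{\alpha(a+1)}{\alpha(a+1)-a}-\frac\epsilon r,\qquad f(\xi)=k_0^{-\gamma}\xi^{s},\qquad s:=\frac{a\gamma}{\alpha}.$$

There are three regimes.

- If $s<1$, the function $(m\rho-k_0^{-\gamma}\rho^s)^+$ satisfies the definition of a multiplier. Hence $c_t^*=\max\{Y_t^{-1/\gamma},\,k_0(M_t/Y_t)^{a/\alpha}\}$. Here $m^*=\infty$.
- If $s=1$, we obtain the single-floor solution with $\bar\nu=k_0^{-\gamma}$.
- If $s>1$, then $m^*=sk_0^{-\gamma}$. For $k_0^{-\gamma}<m<m^*$, the Merton rule $I(m\rho)$ lies below $Q$ at every rank, yet $g_m\ne Q$. The agent pays more than the floors require in order to smooth consumption. The maximum formula of Proposition 2 therefore does not describe the solution of Problem 1.

## 7 Concluding Remarks

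In a Black–Scholes market, welfare floors for all risk-averse utilities can be handled with two state variables, the state price and its running maximum. The Wiener–Hopf factorization separates the record level from the rank. The monotonicity of the one-period multiplier then turns static solutions into the dynamic optimum.

For an arbitrary family of floors we have determined only the minimum wealth. Remark 2 shows why the optimal plan needs a different argument in that case. We have not treated stochastic coefficients, evaluators with different discount rates, or an agent who cannot commit.

## Appendix

### A Proof of Lemma 1

**(a)** The process $\log Y$ is a Brownian motion with drift. By the Wiener–Hopf factorization (Kyprianou, 2014, Chapter 6), $\log(M_T/y)$ and $\log(M_T/Y_T)$ are independent exponential variables with rates $n_1$ and $a$. This gives the stated laws. Since $\mathbb EY_T=\beta y/r$ and $\int\rho\,dp=a/(a+1)$, independence gives

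$$\frac{\mathbb EM_T}{y}=\frac{n_1}{n_1-1}=\frac{\beta(1+1/a)}{r}. \tag{11}$$

**(b)** Subtracting a constant, assume $P=0$. The constraint at $t=0$ makes $v(c_T)$ integrable. For a stopping time $\tau$ with countably many values, summing the constraints over those values gives

$$\mathbb E\int_\tau^\infty e^{-\beta s}v(c_s)\,ds\ge0.$$

Approximation from above and dominated convergence extend this to all stopping times. Take $\tau=\inf\{t:Y_t\ge m\}$ and note that $\{M_T\ge m\}=\{T\ge\tau\}$.

**(c)** Put $\hat C(z,m)=g_m(1-(z/m)^a)$. For $s\ge t$, monotonicity gives $c_s\ge\hat C(Y_s,\max_{[t,s]}Y)$. The Markov property and part (a), applied with initial value $Y_t$, yield

$$\beta\,\mathcal W_t^v\ge\int_{Y_t}^\infty n_1Y_t^{n_1}m^{-n_1-1}\int_0^1v(g_m(p))\,dp\,dm\ge\beta P. \tag{12}$$

□

### B Proof of Theorem 1

Define $d\hat{\mathbb P}=M_T\,d\mathbb P/\mathbb EM_T$. By Lemma 1(a), $R_T$ is uniform under $\hat{\mathbb P}$, and

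$$\operatorname{cost}(c)=\frac{1+1/a}{r}\,\hat{\mathbb E}\big[\rho(R_T)c_T\big]. \tag{13}$$

In the setting of Lemma 1(b), suppose also that $\hat{\mathbb E}\,v(c_T)^+<\infty$. Integrating the inequality there over $m>0$ gives

$$\hat{\mathbb E}\,v(c_T)\ge\beta P. \tag{14}$$

**(a)** The plan $Q(R_t)$ costs $\Pi(F)$ by (13). It satisfies the floors by Lemma 1(c) with $g_m=Q$.

Let $c$ be acceptable. Applying (14) to $v=\min\{\cdot,k\}$ gives $\hat{\mathbb E}(k-c_T)^+\le\int(k-Q)^+dp$. Taking $k=Q(p)$, we get

$$\hat{\mathbb E}\big[c_T\mathbf 1_{\{R_T<p\}}\big]\ge pk-\hat{\mathbb E}(k-c_T)^+\ge\int_0^pQ. \tag{15}$$

Integration against the measure $-d\rho(p)$ gives $\operatorname{cost}(c)\ge\Pi(F)$.

Suppose that equality holds. Both ends of (15) are finite and continuous in $p<1$, so they agree for every $p$. Thus $\hat{\mathbb E}[c_T\mid R_T]=Q(R_T)$. For $v(k)=1-e^{-k}$, (14) gives $\hat{\mathbb E}v(c_T)\ge\hat{\mathbb E}v(Q(R_T))$. The equality case of the conditional Jensen inequality forces $c_T=Q(R_T)$ a.s.

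**(b)** Let $\tilde v(z)=\sup_k(v(k)-zk)$. For any plan,

$$v(c_T)^+\le\tilde v(\rho(R_T))^++\rho(R_T)c_T.$$

The right side is integrable under $\hat{\mathbb P}$, and hence under $\mathbb P$ because $M_T\ge y$.

Suppose that $c$ satisfies the floors. By (14), the law $F'$ of $c_T$ under $\hat{\mathbb P}$ satisfies $\int v\,dF'\ge\beta P_v$ for all $v\in\mathcal V'$. Inequality (15) holds with the quantile function $Q'$ of $F'$, so $\operatorname{cost}(c)\ge\Pi(F')$.

Conversely, take any $F'$ in the stated set. The plan $Q'(R_t)$ costs $\Pi(F')$ and meets all the floors by Lemma 1(c). □

### C Proof of Lemma 2

**Step 1: Construction.** The function $D_\ell$ is lower semicontinuous, vanishes at $0$, and equals $+\infty$ near $1$. Hence $p(\ell)$ exists.

Let $\ell<\ell'$. If $p(\ell')>p(\ell)$, then

$$D_{\ell'}(p(\ell'))-D_{\ell'}(p(\ell))\ge D_\ell(p(\ell'))-D_\ell(p(\ell))\ge0,$$

which contradicts the minimality of $p(\ell')$. So $p(\cdot)$ is nonincreasing. The function $\lambda$ in (5) is nonincreasing and right-continuous, and $\{\lambda>\ell\}$ has length $p(\ell)$ for all but countably many $\ell$.

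Fix $p_1<1$. Choose $p_2\in(p_1,1)$ with $h(p_2)\le h(p_1)/2$, and choose $\eta\in(0,h(p_1)/2)$ with $I(\eta)>Q(p_2)$. For $p\le p_1$ and $\ell=h(p)-\eta$, the integrand of $D_\ell$ is positive on $[p,p_2]$ and infinite beyond $p_2$. Therefore $p(\ell)\le p$, which gives

$$\lambda\le h-\eta\quad\text{on }[0,p_1]. \tag{16}$$

In particular, $\lambda<h$ and $g$ is locally bounded.

**Step 2: The conditions on $G$.** For a nonincreasing function $\psi\ge0$ bounded by a multiple of $\rho$, put

$$\mathcal J(\psi)=\int_0^1\int_0^{\psi(s)}\big[I(h(s)-\ell)-Q(s)\big]\,d\ell\,ds=\int_0^\infty D_\ell\big(|\{\psi>\ell\}|\big)\,d\ell.$$

Fubini's theorem applies because $\int\rho Q\,dp<\infty$. The function $\lambda$ minimizes the last integrand for almost every $\ell$. Hence it minimizes $\mathcal J$, and $-\infty<\mathcal J(\lambda)\le0$.

Fix $p<1$, and compare $\lambda$ with $\lambda+\varepsilon\mathbf 1_{[0,p)}$ and with $\lambda-\varepsilon(\lambda-\lambda(p))^+$. By (16), we may differentiate at $\varepsilon=0+$. The two comparisons give

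$$G(p)\ge0,\qquad0\ge\int_0^p(\lambda(s)-\lambda(p))(g-Q)(s)\,ds=\int_{(0,p]}G\,d\Lambda.$$

As $G$ is continuous, it vanishes on the support of $\Lambda$. So $\lambda$ is a multiplier.

**Step 3: Part (b), for any multiplier.** The function $g$ is right-continuous with left limits. Let $Z=\{G=0\}$. Each $q\in Z$ minimizes $G$, so $g(q)\ge Q(q)$, and $g(q-)\le Q(q-)$ if $q>0$. If $(p,p']$ does not meet $Z$, then $\lambda$ is constant on $[p,p']$ and $g$ is nondecreasing there.

Now let $p<q\le p'$ with $q\in Z$. For $s=\max(Z\cap[0,p'])$, we have $g(p')\ge g(s)\ge Q(s)\ge Q(q)$.

Next put $t=\inf(Z\cap(p,q])$. If $t>p$, then $g(p)\le g(t-)\le Q(t-)\le Q(q)$. If $t=p$, the right derivative of $G$ at $p$ vanishes, so $g(p)=Q(p)\le Q(q)$. This proves (6), and with it the monotonicity of $g$.

If $u'(0+)=\infty$, then $g>0$ because $I>0$. Otherwise $Q>0$ on $(0,1)$ by Assumption 2, and $pg(p)\ge\int_0^pQ>0$ for $p>0$.

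**Step 4: Part (c), for any multiplier.** By Tonelli's theorem,

$$\int\lambda g\,dp=\int\Big(\int_0^qg\Big)\Lambda(dq)=\int\lambda Q\,dp\le\int hQ\,dp.$$

At each point, either $h-\lambda\ge\eta h$ or $\lambda>(1-\eta)h$. Hence $hg\le hI(\eta h)+\lambda g/(1-\eta)$, which gives the bound. It is finite because, for every $b>0$,

$$\int\rho I(b\rho)\,dp=a\int_0^1\xi^aI(b\xi)\,d\xi<\infty.$$

**Step 5: Uniqueness.** Let $\lambda^1$ and $\lambda^2$ be multipliers. By Step 4, $\int\lambda^i(g^j-Q)\,dp=\int G^j\,d\Lambda^i$ is finite. It is nonnegative, and it is zero for $i=j$. Thus

$$\int(\lambda^1-\lambda^2)(g^1-g^2)\,dp\le0.$$

Since $g^1,g^2>0$ on $(0,1)$, the integrand is positive wherever $\lambda^1\ne\lambda^2$. Right-continuity gives $\lambda^1=\lambda^2$. □

### D Proof of Proposition 1

**(a)** Put $\Delta=m'-m$ and $w=m\rho-\lambda_m$. By Lemma 2(b), $w=u'(g_m)$ on $(0,1)$, so $w$ is nonincreasing. Therefore

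$$h:=m'\rho-\lambda_m=w+\Delta\rho$$

is a price profile. Let $\delta$ be its multiplier, with associated functions $\hat g=I(w+\Delta\rho-\delta)$ and $\hat G$.

We claim that $\hat G\le G_m$. Otherwise, let $(s,t)$ be a component of $\{\hat G>G_m\}$, so that $\hat G(s)=G_m(s)$. On this component $\hat G>0$, so $\delta$ equals a constant $d$.

If $d<\Delta\rho(s)$, then $\hat g\le g_m$ just to the right of $s$, which is impossible. Hence $d\ge\Delta\rho(s)>0$, and $\hat g\ge g_m$ on $(s,t)$. The difference $\hat G-G_m$ is then positive and nondecreasing on $(s,t)$, which forces $t=1$. But now $d=\delta(1-)=0$, a contradiction. The claim follows.

By the claim, $\hat G$ vanishes on the support of $\Lambda_m$, as well as on that of $-d\delta$. So $\lambda_m+\delta$ is a multiplier for $m'\rho$. Uniqueness gives $\lambda_{m'}=\lambda_m+\delta$ and $G_{m'}=\hat G$.

The mass of $\Lambda_{m'}-\Lambda_m$ is $\delta(0)$. If $\delta(0)>\Delta$, then $\hat g>g_m$ on an interval $(0,\varepsilon)$, contrary to the claim.

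In particular, $\lambda_m(p)$ is continuous in $m$. Being right-continuous in $p$, it is jointly Borel.

**(b)** Monotonicity in $z$ follows from Lemma 2(b). Let $z\le m<m'$, and define $p<p'$ by $m\rho(p)=m'\rho(p')=z$.

If $\lambda_m(p')=\lambda_m(p)$, then $\lambda_{m'}(p')\ge\lambda_m(p)$ by (a), and

$$C(z,m')=I(z-\lambda_{m'}(p'))\ge I(z-\lambda_m(p))=C(z,m).$$

Otherwise $G_m(q)=0$ for some $q\in(p,p']$, and then $G_{m'}(q)=0$ by (a). Applying (6) at both levels gives $g_m(p)\le Q(q)\le g_{m'}(p')$.

**(c)** Finiteness is Lemma 2(c). By Tonelli's theorem,

$$\kappa(m)=r\Pi(F)+(1+1/a)\int G_m\,(-d\rho).$$

This gives the monotonicity, the bound $\kappa\ge r\Pi(F)$ and the equality case. Since $g_m\ge I(m\rho)$, we have $\kappa(0+)=\infty$. Finally, Lemma 2(c) gives

$$\kappa(m)\le(1+1/a)\int\rho I(\eta m\rho)\,dp+\frac{r\Pi(F)}{1-\eta}.$$

Let $m\to\infty$, using dominated convergence, and then let $\eta\to0$. □

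### E Proof of Theorem 2

**Step 1: Acceptability and integrability.** Since $g_m$ is nondecreasing and $G_m\ge0$, for every $k\ge0$ we have

$$\int(k-g_m)^+dp=\sup_{p<1}\int_0^p(k-g_m)\le\sup_{p<1}\int_0^p(k-Q)=\int(k-Q)^+dp.$$

Each $v\in\mathcal V$ is an increasing limit of functions $v(0)+\sum_i b_i\min\{\cdot,k_i\}$ with $b_i\ge0$. Hence $\int v(g_m)\,dp\ge\int v\,dF$. Proposition 1(b) and inequality (12) now give (2) for $c^y$.

By Lemma 1(a), $\operatorname{cost}(c^y)=\hat{\mathbb E}\,\kappa(M_T)/r\le\kappa(y)/r<\infty$.

Let $\tilde u(z)=\sup_k(u(k)-zk)$. Since $\tilde u'=-I$,

$$|\tilde u(z)|\le|\tilde u(1)|+I(1)z+\int_{z\wedge1}^1I(s)\,ds.$$

Also $\mathbb P(Y_T\le s)\le(s/y)^a$, so $\tilde u(Y_T)$ is integrable by Assumption 1. The inequality $u(c_T)\le\tilde u(Y_T)+Y_Tc_T$ shows that $u(c_T)^+$ is integrable for every plan. If in addition $c_T\ge I(Y_T)$, as is true of $c^y$, then $u(c_T)\ge\tilde u(Y_T)$, and $u(c_T)$ is integrable.

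**Step 2: The shadow utility.** For $q\in(0,1)$, put

$$\phi_q(k)=\min\{k,Q(q)\}-\int\min\{Q(p),Q(q)\}\,dp.$$

Then $\phi_q\in\mathcal V$, $|\phi_q|\le Q(q)$ and $\int\phi_q\,dF=0$. Fix $b<1$ and define

$$\Phi_m(k)=\int_{(0,b]}\phi_q(k)\,\Lambda_m(dq),\qquad\Phi_0=0.$$

Let $0\le m<m'$. By Proposition 1(a) and the bound $\lambda_{m'}(0)<m'$, the increment $\Phi_{m'}-\Phi_m$ belongs to $\mathcal V$, has $F$-mean zero, and is bounded in absolute value by $(m'-m)Q(b)$.

Let $c$ be acceptable and let $\varepsilon>0$. Then

$$\Phi_{\varepsilon\lfloor M_T/\varepsilon\rfloor}(c_T)=\sum_{j\ge1}\big(\Phi_{j\varepsilon}-\Phi_{(j-1)\varepsilon}\big)(c_T)\,\mathbf 1_{\{M_T\ge j\varepsilon\}}.$$

The sum of the absolute values of the terms is at most $Q(b)M_T$, which is integrable. Each term has nonnegative expectation by Lemma 1(b). Letting $\varepsilon\to0$ gives

$$\mathbb E\,\Phi_{M_T}(c_T)\ge0. \tag{17}$$

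**Step 3: Complementary slackness.** Let $q$ lie in the support of $\Lambda_m$. By (6),

$$\int\phi_q(g_m(p))\,dp=G_m(q)=0, \tag{18}$$

and, for all $k\ge0$ and $p<1$,

$$\phi_q(k)-\phi_q(g_m(p))\le\mathbf 1_{\{p<q\}}\,(k-g_m(p)). \tag{19}$$

Lemma 1(a) and (18) give $\mathbb E\,\Phi_{M_T}(c_T^y)=0$. Combining this with (17) and (19), we obtain

$$0\le\mathbb E\big[\Lambda_{M_T}((R_T,b])\,(c_T-c_T^y)\big].$$

As $b\uparrow1$, the first factor increases to $\lambda_{M_T}(R_T)\le Y_T$. Both plans have finite cost, so dominated convergence yields

$$\mathbb E\big[\lambda_{M_T}(R_T)\,(c_T-c_T^y)\big]\ge0. \tag{20}$$

**Step 4: Optimality.** Almost surely, $c_T^y>0$ and $u'(c_T^y)=Y_T-\lambda_{M_T}(R_T)$. By concavity,

$$\big(u(c_T)-Y_Tc_T\big)-\big(u(c_T^y)-Y_Tc_T^y\big)\le-\lambda_{M_T}(R_T)\,(c_T-c_T^y),$$

with strict inequality where $c_T\ne c_T^y$. Taking expectations and using (20) shows that $c^y$ is the unique maximizer. Formula (8) follows from Lemma 1(a). □

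### F Proof of Theorem 3

For $s\le m$, a change of variable gives

$$K(s,m)=(a+1)s^{-a-1}\int_0^s\zeta^aC(\zeta,m)\,d\zeta.$$

So $K(\cdot,m)$ is finite and continuous on $(0,m]$. By Proposition 1(b) and (c), it is nonincreasing on $(0,\infty)$, with limit $r\Pi(F)$.

The Markov property, Lemma 1(a) and (11) give

$$\mathcal H_t^{-1}\,\mathbb E_t\int_t^\infty\mathcal H_sc_s^y\,ds=\mathcal X(Y_t,M_t). \tag{21}$$

In particular,

$$\operatorname{cost}(c^y)=\mathcal X(y,y)=\frac{n_1-1}r\int_1^\infty s^{-n_1}\kappa(ys)\,ds. \tag{22}$$

**(a), (b)** The function in (22) is continuous and nonincreasing in $y$. Its limits at $0$ and $\infty$ are $\infty$ and $\Pi(F)$.

Suppose that it takes the same value at $y<y'$. Then $\kappa(ys)=\kappa(y's)$ for almost every $s>1$. By monotonicity, $\kappa$ is constant on $(y,\infty)$, so the common value is $\Pi(F)$. Hence $y^*$ exists and is unique.

For every $y>0$ and every plan $c$ feasible in Problem 1,

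$$\mathbb E\,u(c_T)/\beta\le J(y)+y\big(\operatorname{cost}(c)-\epsilon/r\big)\le J(y)+xy.$$

By Theorem 2, both inequalities are equalities for $y=y^*$ exactly when $c=c^{y^*}$.

**(c)** The wealth formula follows from (1) and (21).

To identify the portfolio, fix a rational $t_0$. From $t_0$ until $Y$ next equals $M_{t_0}$, we have $X_t^*=\mathcal X(Y_t,M_{t_0})-\epsilon/r$. The function $\mathcal X(\cdot,m)$ is $C^1$ on $(0,m)$, with

$$-z\,\partial_z\mathcal X(z,m)=(n_1-1)\big(K(z,m)/r-\mathcal X(z,m)\big).$$

Computing the covariation with $B$ on this interval gives $\sigma\pi_t^*=-\theta Y_t\,\partial_z\mathcal X(Y_t,M_t)$. These intervals cover $\{t:Y_t<M_t\}$, whose complement is Lebesgue-null. This proves (9). At record times we use (9) as the version of $\pi^*$, which is the limit of the feedback rule as $z\uparrow m$.

Finally, $r\mathcal X(z,m)$ is an average of $K(s,m)$ over $s>z$, with a strictly positive density. Hence

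$$r\Pi(F)\le r\mathcal X(z,m)\le K(z,m), \tag{23}$$

which gives $X^*\ge\bar x$ and $\pi^*\ge0$.

For $x=\bar x$, Theorem 1(a) identifies the plan. The derivation of (21) and (9) applies unchanged with $g_m=Q$. □

### G Proof of Proposition 2

Put $\hat c_t=\max\{I(Y_t),Q(R_t)\}$. It satisfies the floors by Theorem 1(a). Its cost is finite because $I(Y)\le c^y$. By dominated and monotone convergence, this cost is continuous in $y$, with limits $\infty$ at $0$ and $\Pi(F)$ at $\infty$. Choose $y$ so that it equals $x+\epsilon/r$.

Let $c$ be feasible. By Step 1 of Appendix E, $u(\hat c_T)$ is integrable, and we may assume that $u(c_T)$ is integrable too. For $k>0$, put

$$z_k=\big(M_T\,\rho(F(k))-u'(k)\big)^+,\qquad\Delta_k=\mathbf 1_{\{c_T>k\}}-\mathbf 1_{\{\hat c_T>k\}}.$$

Up to null sets, $\{\hat c_T>k\}=\{Y_T<u'(k)+z_k\}$. Hence $(u'(k)-Y_T)\Delta_k\le-z_k\Delta_k$.

The variable $z_k$ is a nonnegative mixture of the indicators $\mathbf 1_{\{M_T\ge m\}}$. Lemma 1(b) therefore gives

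$$\mathbb E[z_k\mathbf 1_{\{c_T>k\}}]\ge(1-F(k))\,\mathbb Ez_k.$$

For $\hat c$ this is an equality, by independence, since on $\{z_k>0\}$ the event $\{\hat c_T>k\}$ coincides a.s. with $\{R_T>F(k)\}$. Thus $\mathbb E[(u'(k)-Y_T)\Delta_k]\le0$.

Now integrate over $k$. Fubini's theorem applies because

$$\int_0^\infty|u'(k)-Y_T|\,|\Delta_k|\,dk\le|u(c_T)-u(\hat c_T)|+Y_T|c_T-\hat c_T|.$$

We obtain $\mathbb E[u(c_T)-u(\hat c_T)]\le\mathbb E[Y_T(c_T-\hat c_T)]\le0$. □

### H Proof of Proposition 3

**(a)** If $\Lambda_m=0$ for all $m$, then $g_m=I(m\rho)$ and $\kappa(\infty)=0$. This contradicts $\Pi(F)>0$, so $m_*<\infty$ by Proposition 1(a).

Suppose that $m^*<m<m'<m_*$. Then $I(m\rho)=Q=I(m'\rho)$ by Proposition 1(a), which is impossible. So $m_*\le m^*$.

If $g_m=Q$, then $\lambda_m=m\rho-u'(Q)$ on $(0,1)$, so this function is nonnegative and nonincreasing. Conversely, if $m\rho-u'(Q)$ has these two properties, it is a multiplier with $G\equiv0$, and $g_m=Q$.

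In the variable $\xi=\rho(p)$, the two properties say that $m\xi-f(\xi)$ is nondecreasing on $[0,1)$. Since $f$ is nondecreasing, this means that $f$ is $m$-Lipschitz. Thus $g_m=Q$ exactly when $m\ge m^*$, and $m^*$ is the Lipschitz constant of $f$. By (22), $x>\bar x$ implies $y^*<m^*$.

**(b)** Let $z\le m<m^*$. Then $K(s,m)>r\Pi(F)$ for $s<m^*$, while $K(s,m)\to r\Pi(F)$ as $s\to\infty$. Both inequalities in (23) are therefore strict.

Now let $m>m_*$, and let $q$ lie in the support of $\Lambda_m$. By Proposition 1(a), $q$ lies in the support of $\Lambda_s$ for every $s\ge m$. By the strong Markov property, the first inequality in (12) is an equality at $\tau_m$. Equation (18) then gives $\mathcal W^{\phi_q}_{\tau_m}=0$.

**(c)** The drift of $\log Y$ is $-\theta^2(n_1+n_2)/2$, so the probability is the usual first-passage probability of a Brownian motion with drift. For $m\ge m^*$, we have $g_m=Q$ and $\kappa(m)=r\Pi(F)$. The remaining claims follow from (7) and (9).

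**(d)** If $m_*=m^*$, their common value $\bar\nu$ lies in $(0,\infty)$ by (a). The mass bound in Proposition 1(a) gives $\Lambda_{\bar\nu}=0$. Hence $Q=g_{\bar\nu}=I(\bar\nu\rho)$.

Conversely, let $Q=I(\bar\nu\rho)$. Then $(m-\bar\nu)^+\rho$ is a multiplier for $m\rho$, and $g_m=I((m\wedge\bar\nu)\rho)$. This gives $m_*=m^*=\bar\nu$ and (10). □
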